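\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}[subsection]
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}

\newcommand{\ov}{\operatorname{ov}}
\newcommand{\nb}{\mathit{ne}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Pt}{\mathcal{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bh}{\mathbf{h}}

\title{On the approximation capability of higher-order GNNs:\\ sharp rates without Weisfeiler--Lehman invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph Neural Networks (GNNs) approximate in probability every measurable node function that is constant on the classes of the corresponding Weisfeiler--Lehman (WL) test. Such theorems say nothing about the other targets. In this paper, we replace WL invariance with Lipschitz continuity in the edit distance, and we determine the resulting worst-case error up to absolute constants. For GNNs of order $k$, on graphs with $r$ nodes and VC dimension at most $d$, the error is
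\[
\Theta\big(\min\{k,\,d,\,\log(r/k)\}/k\big),
\]
provided that $d$ and $r/k$ exceed a constant. This rate is attained with $k$ layers. On unrestricted graphs, accuracy $\varepsilon$ therefore requires order $\Theta(\varepsilon^{-1}\log r)$, and no fixed order suffices. The main step is a construction of WL-equivalent graphs that are very far from isomorphic. For $k=o(\log r)$, their adjacency matrices disagree in a fraction $1/2-o(1)$ of the entries under every matching of the nodes, which is the largest value possible for graphs with equally many edges. For $k=\Omega(r)$, they can have an arbitrarily small fraction of their edges in common. In contrast, for targets that are Lipschitz in the cut distance, the error is $O(1/\sqrt{k})$ for every graph size.
\end{abstract}

\section{Introduction}

Molecules, citation networks and social interactions are naturally described by graphs, and Graph Neural Networks (GNNs) are the standard models for learning from such data. A message passing GNN keeps a feature vector at each node and updates it from the vectors of the neighbors. A GNN of order $k$ keeps a vector for each $k$-tuple of nodes \cite{morris,maron}. On a graph with $r$ nodes it stores $r^k$ vectors per layer, so the order is the most expensive choice in the design of the network.

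The expressive power of these models is described by the Weisfeiler--Lehman (WL) hierarchy. Message passing separates the same inputs as the 1--WL test \cite{xu,morris}, and order $k$ corresponds to the $k$--WL test \cite{maron,azizian}. Approximation theorems turn this description into a statement about functions. In particular, D'Inverno, Bianchini, Sampoli and Scarselli \cite{source} proved that a GNN with $2r-1$ layers approximates in probability any measurable node function that respects the 1--WL equivalence on connected graphs with at most $r$ nodes. Their aim was to identify the architecture that reaches a prescribed accuracy, and they proposed extending the analysis beyond 1--WL.

The hypothesis that the target respects the WL equivalence concerns the model more than the task, and a target met in practice has no reason to satisfy it. Some hypothesis is necessary, since for every $k$ there are non-isomorphic graphs that $k$--WL confuses \cite{cfi}. However, the two graphs of the classical construction differ in only a few edges. A target that is stable under small changes of its input takes almost the same value on both. This suggests a quantitative question: \emph{if the target is only known to be Lipschitz, which order is needed to reach a given accuracy?}

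The answer depends on how far apart two $k$--WL equivalent graphs can be. In the normalized edit distance, the best bounds known to us are $\Omega(1/k)$ and $O((\log r)/k)$ \cite{dgnn}. The gap between them has a qualitative meaning. If the lower bound were tight, each accuracy could be reached with a fixed order, and hence with polynomially many feature vectors, on graphs of all sizes.

We show that this is not the case, and we close the gap. Our contributions are the following.
\begin{itemize}
\item We determine the worst-case error of order-$k$ GNNs on node functions that are measurable in the labels and Lipschitz in the edges. Up to absolute constants, it equals $\min\{k,d,\log(r/k)\}/k$, where $d$ bounds the VC dimension of the graphs. The upper bound uses $k$ layers. The lower bound holds for any number of layers, any feature dimension and any component functions.
\item We show that below logarithmic order the failure is complete. For $k=o(\log r)$, the $k$--WL equivalence implies asymptotically no better bound on the edit distance than equality of the numbers of edges.
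\item We construct equivalent graphs that are almost edge-disjoint under every matching of their nodes. The fraction of common edges can be any positive constant for $k=\Omega(r)$, and $r^{-\Omega(\alpha)}$ for $k=r^{1-\alpha}$. The same gaps hold for the Lasserre hierarchy, for which the fraction obtained in \cite{owwz} was $1-10^{-14}$.
\item For the smaller class of targets that are Lipschitz in the cut distance, we prove that the error lies between $\Omega(1/k)$ and $O(1/\sqrt{k})$, independently of $r$. Here we do not determine the exponent.
\end{itemize}

Section~\ref{sec:related} reviews the literature, and Section~\ref{sec:prelim} fixes the notation. The results are stated and discussed in Section~\ref{sec:main}, and Section~\ref{sec:conclusion} describes what remains open. All proofs are in the Appendix.

\section{Related Work}\label{sec:related}

Approximation in probability, modulo the unfolding equivalence, goes back to Scarselli \textit{et al.} \cite{scarselli} and was extended to modern architectures in \cite{source}. Azizian and Lelarge \cite{azizian} treat continuous targets and higher orders. Rosenbluth and Grohe \cite{rg} show that recurrent GNNs compute all computable 1--WL invariant functions with polynomial overhead. The number of rounds needed to reach the full power of $k$--WL is now known to be $\Theta(r^{k-1})$ for fixed $k\ge2$ \cite{dn,clns}. All these results concern what can be done within the limits of the WL test.

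Universality across graph sizes has been studied through graph limits \cite{boker,hj,agl}. For the cut distance, the inverse counting lemma \cite{bclsv} shows that the densities of subgraphs with $k$ nodes locate a graph within $O(1/\sqrt{\log k})$. Networks with random node features are not bounded by the WL test and fall outside our model. Their rates and limitations are studied in \cite{gmw,nerem}.

The closest earlier work concerns robust graph isomorphism. O'Donnell, Wright, Wu and Zhou \cite{owwz} constructed sparse graphs that $\Omega(r)$ levels of the Lasserre hierarchy do not distinguish, although no bijection preserves a fraction $1-10^{-14}$ of their edges. Atserias and Dawar \cite{ad} obtained WL-equivalent instances with a gap in their optimum for several optimization problems. Dahan, Grohe, Neuen and Novotn\'y \cite{dgnn} proved that WL dimension $O(\varepsilon^{-1}\log r)$ separates all graphs at edit distance $\varepsilon$, and that $O(\varepsilon^{-1}d\log(1/\varepsilon))$ suffices for VC dimension $d$. They also gave equivalent pairs at distance $\Omega(1/k)$. Our upper bound is a sharpening of theirs. The lower bounds, which to our knowledge are the first to keep a constant distance while $k$ grows, are our main contribution.

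Several of our tools are borrowed. Classifying nodes by their adjacency to a small sample appears in \cite{babai,afk}, and our bound in terms of the VC dimension follows an argument of Haussler \cite{haussler}. The hard instances combine the gadgets of Cai, F\"urer and Immerman \cite{cfi} with Tanner's codes on graphs \cite{tanner}. The closure argument used to prove their equivalence is of the kind used for Sherali--Adams lower bounds \cite{bgmt}, and a related logarithmic threshold is known for dense two-prover games \cite{aim}. The result on the cut distance combines low-rank approximation \cite{fk} with the use of eigenspaces in isomorphism testing \cite{bgm}.

\section{Preliminaries}\label{sec:prelim}

We write $[r]=\{1,\dots,r\}$. The symbol $\log$ denotes the binary logarithm and $\ln$ the natural one.

\subsection{Graphs}

A graph $G$ is simple and undirected, has node set $[r]$, and carries a label $\ell_v\in\mathbb{R}^a$ at each node, for a fixed $a$. An unlabeled graph is one in which all labels are zero. The adjacency matrix is $A_G$, and $\nb[v]$ is the set of neighbors of $v$. A set $Z$ of nodes is \emph{shattered} if each of its subsets has the form $Z\cap\nb[v]$. The \emph{VC dimension} of $G$ is the largest size of a shattered set.

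The domain $\D_{r,d}$ consists of the pairs $(G,v)$ in which $G$ has $r$ nodes and VC dimension at most $d$, and $v$ is a node of $G$. We allow $d=\infty$. This domain is a finite disjoint union of Euclidean spaces, and functions and measures on it are understood to be Borel.

\subsection{Graph neural networks}

Let $k\ge2$. For a tuple $\bv\in[r]^k$, let $\bv[w/i]$ be the tuple obtained by putting $w$ in position $i$. The \emph{atomic type} of $\bv$ is the vector that lists the labels of its entries, together with the equalities and adjacencies among them. A \emph{GNN of order $k$} with $T$ layers takes the atomic type as $\bh^0_{\bv}$ and computes
\[
\bh^j_{\bv}=\mathrm{COMBINE}^{(j)}\Big(\bh^{j-1}_{\bv},\ \mathrm{AGGREGATE}^{(j)}\{\!\{(\bh^{j-1}_{\bv[w/1]},\dots,\bh^{j-1}_{\bv[w/k]}):w\in[r]\}\!\}\Big).
\]
Its output at the node $v$ is $\varphi(G,v)=\mathrm{READOUT}(\bh^T_{(v,\dots,v)})$. Message passing GNNs can be simulated with order two.

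In our lower bounds the components are arbitrary functions. Our upper bounds use \emph{neural} GNNs. In these, COMBINE and READOUT are ReLU networks with one hidden layer, and AGGREGATE applies such a network to each element of the multiset and sums the results.

\subsection{The Weisfeiler--Lehman test}

The $k$--WL colors are obtained from the above recursion by taking injective components. We write $(G,v)\sim_k^T(H,u)$ if $(v,\dots,v)$ and $(u,\dots,u)$ have the same color after $T$ rounds, and $(G,v)\sim_k(H,u)$ if this holds for every $T$. The joint coloring of two graphs becomes stable within $2r^k$ rounds, so $\sim_k$ coincides with $\sim_k^T$ for $T=2r^k$. We write $G\sim_kH$ if $(G,v)\sim_k(H,u)$ for some $v,u$. This is the usual $k$--WL equivalence of graphs. Every GNN of order $k$ has the same output on $\sim_k$-equivalent inputs.

We use the \emph{bijective game} with $k+1$ pairs of pebbles. Initially, $k$ pairs lie on $(v,u)$ and one pair is unused. In each round, Spoiler picks up a pair, Duplicator chooses a bijection $f$ from the nodes of $G$ to those of $H$, and Spoiler places the pair on $(w,f(w))$ for a node $w$ of his choice. Duplicator survives as long as the pebbles define a partial isomorphism of labeled graphs. She can survive $T$ rounds if and only if $(G,v)\sim_k^T(H,u)$ \cite{cfi,hella}; see also \cite[Lemma 2]{glns}.

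\subsection{Distances and stable targets}

For an $r\times r$ matrix $W$, let
\[
\|W\|_1=\frac1{r^2}\sum_{x,y}|W_{xy}|,\qquad
\|W\|_\square=\frac1{r^2}\max_{S,S'\subseteq[r]}\Big|\sum_{x\in S,\,y\in S'}W_{xy}\Big|.
\]
For a bijection $\pi$ of $[r]$, put $W^\pi_{xy}=W_{\pi(x)\pi(y)}$. The \emph{edit distance} $\Delta_1(G,H)$ is the minimum of $\|A_G-A_H^\pi\|_1$ over all $\pi$. The \emph{cut distance} $\Delta_\square(G,H)$ is defined in the same way from $\|\cdot\|_\square$. If both graphs have $M>0$ edges, their \emph{overlap} $\ov(G,H)$ is the largest fraction of the edges that a bijection maps to edges. Thus
\begin{equation}\label{eq:overlap}
\Delta_1(G,H)=\frac{4M}{r^2}\,\big(1-\ov(G,H)\big).
\end{equation}

\begin{Def}
A bijection from $(G,v)$ to $(H,u)$ is \emph{admissible} if it preserves the labels, maps $v$ to $u$, and maps $\nb[v]$ onto $\nb[u]$. A measurable function $\tau:\D_{r,d}\to\mathbb{R}$ is \emph{edit-stable} if
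\[
|\tau(G,v)-\tau(H,u)|\le\|A_G-A_H^\pi\|_1
\]
for every admissible $\pi$. It is \emph{cut-stable} if the same holds with $\|\cdot\|_\square$.
\end{Def}

A stable target is invariant under isomorphisms. Apart from this, it may depend in an arbitrary measurable way on the labels and on the edges at $v$. Other Lipschitz constants are handled by rescaling.

\section{Main Results}\label{sec:main}

For $k\ge2$, $d\ge1$ and $r\ge2k$, the rate that governs our results is
\[
\theta=\theta(k,r,d)=\frac{\min\{k,\ d,\ \log(r/k)\}}{k}.
\]
We give explicit constants to show that they are absolute, and we have not tried to optimize them.

\subsection{Distance between Weisfeiler--Lehman equivalent graphs}

The first theorem bounds the diameter of an equivalence class. It needs only $k$ rounds of the test.

\begin{Thm}[Equivalent graphs are within $O(\theta)$]\label{th:upper}
Let $k\ge2$, $d\ge1$ and $r\ge2k$. If $(G,v)\in\D_{r,d}$ and $(G,v)\sim_k^k(H,u)$, then some admissible bijection $\pi$ satisfies
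\[
\|A_G-A_H^\pi\|_1\le64\,\theta.
\]
\end{Thm}

The second theorem shows that this bound is tight. Moreover, the graphs that attain it can be made to share almost none of their edges.

\begin{Thm}[Equivalent graphs with small overlap]\label{th:lower}
Let $k\ge2$ and $0<\delta\le1/2$, and assume that $\min\{d,\log(r/k)\}\ge1152\log(1/\delta)$. There are unlabeled graphs $G\sim_kH$ with $r$ nodes, VC dimension at most $d$, maximum degree at most $\theta r$, and $M\ge\delta^{128}\theta r^2$ edges each, such that
\[
\ov(G,H)\le\delta.
\]
\end{Thm}

Together, the two theorems identify $\theta$ as a threshold for the edge density. By \eqref{eq:overlap}, a graph with many more than $\theta r^2$ edges shares almost all of them with every equivalent graph. At densities that are a small multiple of $\theta$, equivalent graphs may share almost none. Taking $d=\infty$ gives the following special cases.

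\begin{Cor}\label{cor:sparse}
Fix $0<\delta\le1/2$ and $0<\alpha<1$. For every sufficiently large $r$ there are graphs $G\sim_kH$ with $r$ nodes satisfying either prescribed set of conditions:
\begin{enumerate}
\item $k=\lfloor\delta^{1152}r\rfloor$, $\ov(G,H)\le\delta$, and degrees bounded in terms of $\delta$ only;
\item $k=\lfloor r^{1-\alpha}\rfloor$ and $\ov(G,H)\le r^{-\alpha/1152}$.
\end{enumerate}
\end{Cor}

For dense graphs we also obtain the optimal constant. If two graphs have the same edge density $p$, a random bijection makes them disagree on an expected fraction $2p(1-p)$ of the pairs. Their edit distance is therefore at most $1/2$.

\begin{Thm}[Equivalent graphs at maximal distance]\label{th:dense}
For all $k\ge2$ and $r\ge1$ there are unlabeled graphs $G\sim_kH$ with $r$ nodes such that
\[
\Delta_1(G,H)\ge\frac12-10\,r^{-1/(88k)}.
\]
\end{Thm}

The idea of the construction is as follows. Each vertex of a base graph is replaced by the words of a linear code, with one coordinate for each incident edge. Two words at adjacent vertices are joined when their coordinates on the common edge have a prescribed sum. All the sums are zero in $G$, and they are random in $H$. Since any few coordinates of a codeword can be chosen freely, the sums can be canceled on small parts of the base graph, and the WL test cannot see them. Since the code has low rate, the sums contain more information than a choice of one word at each vertex can absorb.

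The difficulty is to rule out \emph{all} bijections, because there are far too many for a union bound. We sample one node of $H$ above each base vertex and look only at the images of the sampled nodes. There are few enough such partial maps for a union bound. We prove a linear inequality that holds for all of them, and averaging transfers it to every bijection.

The cut distance behaves differently, since its bound does not grow with $r$.

\begin{Thm}[Cut distance]\label{th:cut}
Let $k\ge2$. If $(G,v)\sim_k(H,u)$, then some admissible bijection satisfies $\|A_G-A_H^\pi\|_\square\le2/\sqrt{k-1}$. Conversely, there is an absolute constant $c>0$ such that, whenever $\log(r/k)\ge1152$, some unlabeled graphs $G\sim_kH$ with $r$ nodes satisfy $\Delta_\square(G,H)\ge2c/k$.
\end{Thm}

\subsection{Approximation capability}

We can now state the approximation theorem. It has the form of the theorem in \cite{source}, but the target is no longer required to preserve the WL equivalence.

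\begin{Thm}[Approximation of edit-stable targets]\label{th:main}
Let $k\ge2$, $d\ge1$ and $r\ge2k$.
\begin{enumerate}
\item For every edit-stable $\tau$, every probability measure $P$ on $\D_{r,d}$, and all $\varepsilon,\lambda>0$, there is a neural GNN $\varphi$ of order $k$, with $k$ layers, such that
\[
P\big(|\tau-\varphi|\le32\,\theta+\varepsilon\big)\ge1-\lambda.
\]
\item If $\min\{d,\log(r/k)\}\ge1152$, there are an edit-stable $\tau$ and a probability measure $P$ on $\D_{r,d}$ such that every GNN $\varphi$ of order $k$ satisfies
\[
P\big(|\tau-\varphi|\ge2^{-128}\theta\big)\ge1/2.
\]
\item For $d=\infty$, and with no further condition on $r/k$, the conclusion of point 2 holds with $1/4-5r^{-1/(88k)}$ in place of $2^{-128}\theta$.
\end{enumerate}
\end{Thm}

Say that order $k$ \emph{reaches accuracy $\varepsilon$} on $\D_{r,d}$ if, for every edit-stable $\tau$, every $P$ and every $\lambda>0$, some GNN of order $k$ satisfies $P(|\tau-\varphi|\le\varepsilon)\ge1-\lambda$.

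\begin{Cor}[Required order]\label{cor:order}
There is $\varepsilon_0>0$ such that, for $r^{-1/2}\le\varepsilon\le\varepsilon_0$ and $d\ge1152$, the least order that reaches accuracy $\varepsilon$ on $\D_{r,d}$ is
\[
\Theta\big(\varepsilon^{-1}\min\{d,\log r\}\big),
\]
with absolute implied constants.
\end{Cor}

\begin{Thm}[Approximation of cut-stable targets]\label{th:maincut}
For cut-stable targets on $\D_{r,\infty}$, point 1 of Theorem~\ref{th:main} holds with $1/\sqrt{k-1}$ in place of $32\,\theta$, if the number of layers is unrestricted. Point 2 holds with $c/k$ in place of $2^{-128}\theta$.
\end{Thm}

The following remarks describe the scope of these results.
\begin{itemize}
\item \textit{Number of layers.} The full distinguishing power of order $k$ can require $\Theta(r^{k-1})$ layers \cite{dn,clns}. For edit-stable targets, the layers after the first $k$ improve the worst-case error by at most a constant factor.
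\item \textit{Comparison with counting edges.} The target in point 3 depends only on the unlabeled graph and is 1-Lipschitz in $\Delta_1$. Every such target can be predicted within $1/4$ from the number of edges. Networks of order $o(\log r)$ do not asymptotically improve on this guarantee.
\item \textit{Learning graph similarity.} The hard target is the edit distance to a fixed graph. More generally, any estimate of the edit distance computed from two order-$k$ embeddings gives the same answer on $(G,G)$ and on $(G,H)$. For $k=o(\log r)$, it cannot separate distance zero from distance $1/2-o(1)$.
\item \textit{Other models.} The lower bounds use only $k$--WL invariance. They therefore apply to message passing with a bounded number of marked nodes, and to polynomial-size symmetric threshold circuits \cite{anderson}. Since $k$--WL equivalence implies feasibility of $\Omega(k)$ levels of the Lasserre hierarchy for isomorphism \cite{rs}, Theorem~\ref{th:dense} and Corollary~\ref{cor:sparse} also give gaps for that hierarchy.
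\end{itemize}

\section{Conclusion}\label{sec:conclusion}

We have determined, up to absolute constants, how well GNNs of each order approximate targets that are Lipschitz in the edit distance. A fixed order reaches any prescribed accuracy on graphs of bounded VC dimension. On unrestricted graphs the order must grow logarithmically with the number of nodes. The statements are worst-case, their constants are large, and they do not bound the width of the networks.

The main question left open is the exponent for the cut distance, where the order needed for accuracy $\varepsilon$ lies between $\Omega(1/\varepsilon)$ and $O(1/\varepsilon^2)$. It would also be interesting to find the best exponent in point 2 of Corollary~\ref{cor:sparse}.

\appendix
\section{Appendix}

\subsection*{Proof of Theorem~\ref{th:upper}}

For a partition $\Pt$ of the nodes of $G$ and a node $y$, put
\[
\mu_y(\Pt)=\sum_{Q\in\Pt}\min\{|Q\cap\nb[y]|,\ |Q\setminus\nb[y]|\},\qquad
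\mu(\Pt)=\sum_y\mu_y(\Pt).
\]
These quantities do not increase when $\Pt$ is refined. For a set $Y$ of nodes, let $\Pt_Y$ be the partition that groups the nodes having the same neighbors in $Y$.

\begin{Lem}\label{lem:anchors}
Let $1\le j\le r$.
\begin{enumerate}
\item Some set $Y$ with $|Y|\le2j$ satisfies $\mu(\Pt_Y)\le r^2\log(2r/j)/j$.
\item If $G$ has VC dimension at most $d$, some set $Y$ with $|Y|\le j$ satisfies $\mu(\Pt_Y)\le dr^2/(j+1)$.
\end{enumerate}
\end{Lem}

\begin{proof}
(1) Start with $Y=\emptyset$ and an auxiliary partition with a single class. As long as some $\nb[y]$ splits an auxiliary class into two parts, both larger than $r/j$, split that class and add $y$ to $Y$. This happens fewer than $j$ times. At the end, $\Pt_Y$ refines the auxiliary partition. Hence, for every class $Q$ of $\Pt_Y$ or of any refinement of it, and for every $y$, the smaller of $Q\cap\nb[y]$ and $Q\setminus\nb[y]$ has at most $r/j$ nodes.

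Now repeat the following step $j$ times. Choose $y$ maximizing $\mu_y(\Pt_Y)$, charge one unit to each node on the smaller side of each class, breaking ties arbitrarily, and add $y$ to $Y$. If $\mu^*$ is the final value of $\mu(\Pt_Y)$, each step charges at least $\mu^*/r$ units. After its first charge a node lies in a class of size at most $r/j$, and every further charge at least halves its class. A node is thus charged at most $1+\log(r/j)$ times, so $j\mu^*/r\le r\log(2r/j)$.

(2) We use the following fact \cite{hlw,haussler}: if $Z\subseteq\{0,1\}^{j+1}$ has VC dimension at most $d$, then the edges of the hypercube with both ends in $Z$ can be oriented with all outdegrees at most $d$.

Choose $y_0,\dots,y_j$ independently and uniformly. Let $Z$ be the set of vectors $((A_G)_{xy_0},\dots,(A_G)_{xy_j})$ for $x\in[r]$, and let $w(z)$ count the nodes with vector $z$. The set $Z$ has VC dimension at most $d$. Assigning each hypercube edge to its tail gives
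\[
\sum_{zz'}\min\{w(z),w(z')\}\le d\sum_zw(z)=dr,
\]
where the first sum is over the hypercube edges inside $Z$. The edges in direction $i$ contribute exactly $\mu_{y_i}(\Pt_{Y_i})$, where $Y_i=\{y_h:h\ne i\}$. By independence and symmetry, each of these $j+1$ contributions has expectation $\Ex\,\mu(\Pt_{Y_0})/r$. Therefore $\Ex\,\mu(\Pt_{Y_0})\le dr^2/(j+1)$.
\end{proof}

\begin{Lem}\label{lem:align}
Let $\Pt$ be a partition of $[r]$. Suppose that $G$ and $H$ have equally many edges inside each class and between each pair of classes. Then some permutation $\pi$ that preserves every class satisfies $\|A_G-A_H^\pi\|_1\le4\mu(\Pt)/r^2$, where $\mu$ is computed in $G$.
\end{Lem}

\begin{proof}
Write $A=A_G$ and $A'=A_H$, and let $\|\cdot\|_F$ be the Frobenius norm. Take $\pi$ uniformly among the permutations that preserve every class. The hypothesis gives $\Ex A^\pi=\Ex A'^\pi=:\bar A$ and $\|A\|_F=\|A'\|_F$. The matrix $\bar A$ is the orthogonal projection of $A$ onto the matrices invariant under these permutations. Hence
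\[
\Ex\|A-A'^\pi\|_F^2=2\|A\|_F^2-2\langle A,\bar A\rangle=2\|A-\bar A\|_F^2.
\]
Let $\Pi$ be the orthogonal projection that averages a vector over each class. The matrix $\Pi A\Pi$ is invariant and $A$ is symmetric, so
\[
\|A-\bar A\|_F^2\le\|A-\Pi A\Pi\|_F^2=\|(I-\Pi)A\|_F^2+\|\Pi A(I-\Pi)\|_F^2\le2\|(I-\Pi)A\|_F^2.
\]
A class with $n_1$ neighbors and $n_0$ non-neighbors of $y$ contributes $n_0n_1/(n_0+n_1)\le\min\{n_0,n_1\}$ to the squared norm of column $y$ of $(I-\Pi)A$. It follows that $\Ex\|A-A'^\pi\|_F^2\le4\mu(\Pt)$. The entries of $A-A'^\pi$ lie in $\{0,\pm1\}$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Let $Y$ be any set of at most $k-2$ nodes of $G$. Spoiler keeps one pair on $(v,u)$ and pebbles $Y$, while Duplicator follows her strategy. Two pairs of pebbles and two rounds remain.

Partition each graph according to the label of a node and its equalities and adjacencies with the pebbled nodes. Duplicator's next bijection $f$ preserves this classification. After any choice $(x,f(x))$, her following bijection preserves both the classification and adjacency to $x$. Corresponding classes therefore have equal sizes, and they have equal numbers of edges inside and between them. Every bijection that respects the classes is admissible. The partition of $G$ refines $\Pt_Y$, so Lemma~\ref{lem:align} gives an admissible $\pi$ with
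\[
\|A_G-A_H^\pi\|_1\le\min\{1,\ 4\mu(\Pt_Y)/r^2\}.
\]

If $k\le64$, then $64\,\theta\ge1$ and we are done. Otherwise, point 1 of Lemma~\ref{lem:anchors}, with $j=\lfloor(k-2)/2\rfloor\ge k/4$, gives the bound $16\log(8r/k)/k\le64\log(r/k)/k$. Point 2, with $j=k-2$, gives $4d/(k-1)\le8d/k$. The best of these two bounds and the bound $1$ is at most $64\,\theta$.
\end{proof}

\subsection*{Proof of Theorems~\ref{th:lower} and~\ref{th:dense}}

Both theorems follow from one construction. Let $q$ be a power of two and let $1\le t\le s$. A linear code $C\subseteq\F_q^s$ is \emph{$t$-free} if its projection onto any $t$ coordinates is surjective. There is such a code with
\begin{equation}\label{eq:code}
|C|\le(eqs/t)^t.
\end{equation}
This is the Gilbert--Varshamov argument. Put $V=\sum_{i<t}\binom si(q-1)^i\le q^{t-1}(es/t)^t$, and let $h$ be least with $q^h>V$. We can choose $s$ vectors in $\F_q^h$ one at a time, each outside the span of any $t-1$ or fewer earlier ones. The row space of the matrix with these columns is $t$-free and has at most $q^h\le qV$ elements.

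Let $B$ be a graph with $N$ vertices, which we call \emph{sites}, a nonempty edge set $E$, and maximum degree at most $s$. We say that $B$ is \emph{$(t,L)$-sparse} if every set $U$ of at most $L$ sites spans at most $t|U|/4$ edges. At each site $u$, assign distinct coordinates in $[s]$ to the incident edges. For $x\in C$, let $x_{u,e}$ be the entry of $x$ at the coordinate assigned to $e$ at $u$.

Assume that $r\ge N|C|$, and put $m=\lfloor r/(N|C|)\rfloor$. For $b\in\F_q^E$, the unlabeled graph $X_b$ has the nodes
\[
(u,x,i),\qquad u\text{ a site},\quad x\in C,\quad i\in[m],
\]
together with $r-mN|C|$ isolated padding nodes. Two nodes $(u,x,i)$ and $(u',x',i')$ are adjacent if and only if
\[
e=uu'\in E\quad\text{and}\quad x_{u,e}+x'_{u',e}=b_e.
\]
Nodes that differ only in $i$ are called \emph{twins}. Each coordinate of a uniformly random codeword is uniform, so every $X_b$ has
\begin{equation}\label{eq:edges}
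M=|E|\,(m|C|)^2/q
\end{equation}
edges. In the next two lemmas, $C$ is $t$-free and $B$ is $(t,L)$-sparse with $L\ge1$.

\begin{Lem}[Equivalence]\label{lem:equiv}
If $L\ge2(k+1)$, then $(X_0,v)\sim_k(X_b,v)$ for every $b$ and every node $v$.
\end{Lem}

\begin{proof}
Call a set of sites \emph{closed} if every site outside it has at most $t/2$ neighbors in it. Intersections of closed sets are closed. Each set $S$ thus has a least closed superset $\bar S$, which is monotone in $S$. It is obtained by repeatedly adding a site with more than $t/2$ neighbors in the current set.

If $1\le|S|\le k+1$, fewer than $|S|$ sites are added. Otherwise, after $|S|$ additions we would have $2|S|\le L$ sites spanning more than $t|S|/2$ edges, contrary to sparsity. In particular $|\bar S|\le L$, and single sites are closed.

A \emph{shift} on a set $U$ of sites is a map $z:U\to C$ such that $z(u)_{u,e}+z(u')_{u',e}=b_e$ for every edge $e=uu'$ inside $U$. We claim that a shift on a closed set $U$ extends to every $U'\supseteq U$ with $|U'|\le L$. By sparsity, every nonempty subset of $U'\setminus U$ contains a site with at most $t/2$ neighbors in that subset. We can therefore order $U'\setminus U$ so that each site has at most $t/2$ neighbors earlier in the order. Each site also has at most $t/2$ neighbors in $U$. When the values of $z$ are chosen in this order, at most $t$ coordinates of each new codeword are prescribed. Since $C$ is $t$-free, the claim follows.

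Let $S$ be the set of sites of the pebbled nodes. Duplicator maintains a shift $z$ on $\bar S$ such that each pebbled node $(u,x,i)$ of $X_0$ is paired with $(u,x+z(u),i)$, and each pebbled padding node is paired with itself. By the definition of a shift, such a position is a partial isomorphism. Initially $S$ has at most one site, and she takes $z=0$.

When Spoiler picks up a pair, let $S$ be the set of sites that remain pebbled. Duplicator restricts $z$ to $\bar S$. For each site $u$ separately, she extends it to a shift $z^u$ on $\overline{S\cup\{u\}}$. She plays the bijection that maps $(u,x,i)$ to $(u,x+z^u(u),i)$ and fixes the padding nodes. If Spoiler chooses a node at the site $u$, she continues with $z^u$. If he chooses a padding node, she keeps the restricted shift. She can thus play forever.
\end{proof}

\begin{Lem}[Overlap]\label{lem:far}
Suppose that $\eta>0$ satisfies
\begin{equation}\label{eq:cond}
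t\le\frac{2\eta|E|}{N}
\qquad\text{and}\qquad
2\ln|C|+2\ln(s+2)+\frac{\ln N}{L}<\frac{\eta^2|E|}{2N}.
\end{equation}
Then $\ov(X_0,X_b)\le1/q+q\eta$ for some $b$.
\end{Lem}

\begin{proof}
For a map $g$ from the sites to the nodes of $X_0$, let $J(g)$ be the set of edges $uu'\in E$ for which $g(u)$ and $g(u')$ are adjacent. Consider the graph on the sites with edge set $J(g)$. Call a component \emph{large} if it has more than $L$ sites, and let $J^*(g)$ be the set of edges in large components. Applying sparsity to each of the other components gives
\begin{equation}\label{eq:small}
|J(g)\setminus J^*(g)|\le tN/4\le\eta|E|/2.
\end{equation}

We first count the possible sets $J^*(g)$. For $u$ in a large component, $g(u)$ is not isolated, so it has the form $(u^*,x,i)$. Choose a rooted spanning tree in each large component, and record the following data.
\begin{itemize}
\item For each site, whether it lies outside these trees, whether it is a root, and otherwise which neighbor is its parent. There are at most $(s+2)^N$ choices.
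\item For each root $u$, the site $u^*$. There are at most $N^{N/L}$ choices.
\item For each tree site $u$ with parent $w$, which neighbor of $w^*$ in $B$ is $u^*$. There are at most $s^N$ choices.
\item For each tree site $u$, the codeword of $g(u)$. There are at most $|C|^N$ choices.
\end{itemize}
These data determine $g$ on the large components up to twins, and hence they determine $J^*(g)$. There are therefore at most $(s+2)^{2N}|C|^NN^{N/L}$ such sets. This family of sets does not depend on $b$.

For a map $\xi$ from the sites to $C$, let $K_b(\xi)$ be the set of edges $e=uu'$ with $\xi(u)_{u,e}+\xi(u')_{u',e}=b_e$. Choose $b$ uniformly at random. For fixed $\xi$, the edges belong to $K_b(\xi)$ independently with probability $1/q$. For a fixed set $J^*\subseteq E$, Hoeffding's inequality gives
\[
\Pr\big(|J^*\cap K_b(\xi)|>|J^*|/q+\eta|E|/2\big)\le\exp(-\eta^2|E|/2).
\]
There are $|C|^N$ maps $\xi$. By the second condition in \eqref{eq:cond}, the sum of these probabilities over all $\xi$ and all sets $J^*(g)$ is less than one. Together with \eqref{eq:small}, this gives a vector $b$ such that
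\begin{equation}\label{eq:linear}
|J(g)\cap K_b(\xi)|\le|J(g)|/q+\eta|E|\qquad\text{for all }g\text{ and }\xi.
\end{equation}

Now let $\pi$ be any bijection from the nodes of $X_b$ to those of $X_0$, and let $M_\pi$ be the number of edges that it maps to edges. Independently for each site $u$, choose a uniformly random node $w_u=(u,\xi(u),i_u)$, and put $g(u)=\pi(w_u)$. Every pair of nodes at adjacent sites is chosen with probability $(m|C|)^{-2}$. Hence
\[
\Ex|J(g)\cap K_b(\xi)|=\frac{M_\pi}{(m|C|)^2},\qquad
\Ex|J(g)|\le\frac{M}{(m|C|)^2}.
\]
The inequality holds because $\pi$ is injective and $X_0$ has $M$ edges. Taking expectations in \eqref{eq:linear} and using \eqref{eq:edges}, we obtain
\[
M_\pi\le M/q+\eta|E|(m|C|)^2=(1/q+q\eta)M.\qedhere
\]
\end{proof}

For dense graphs it suffices to take a complete base graph.

\begin{proof}[Proof of Theorem~\ref{th:dense}]
Put $z=\lfloor r^{1/(88k)}\rfloor$. If $z<20$, the claimed bound is negative and we can take $G=H$. Otherwise, let
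\[
q=2,\quad t=8k,\quad L=4k,\quad s=tz^4,\quad N=s+1,\quad\eta=1/z.
\]
Let $B$ be the complete graph on $N$ sites. It is $(t,L)$-sparse, and $|E|=sN/2$. By \eqref{eq:code} we can choose $|C|\le(2ez^4)^t\le z^{5t}$. We also have $N\le s+2\le z^{5t}$. Hence $N|C|\le z^{10t}\le r/z$.

The first condition in \eqref{eq:cond} reads $t\le tz^3$. In the second, the left side is at most $25t\ln z$ and the right side is $tz^2/4$, so it holds for $z\ge20$. Lemmas~\ref{lem:equiv} and~\ref{lem:far} give $X_0\sim_kX_b$ with overlap at most $1/2+2/z$. Moreover, $mN|C|\ge(1-1/z)r$ and $s/N\ge1-1/z$, so
\[
M=\frac{s}{4N}(mN|C|)^2\ge(1-1/z)^3\,\frac{r^2}{4}.
\]
By \eqref{eq:overlap}, the edit distance is at least $(1-1/z)^3(1/2-2/z)\ge1/2-7/(2z)$. The claim follows from $z\ge r^{1/(88k)}/2$.
\end{proof}

For the other densities we use a random base graph.

\begin{Lem}\label{lem:base}
Let $8\le t\le s\l'e N$ be integers, with $t$ divisible by four. There is a graph on $N$ sites, with maximum degree at most $s$ and at least $sN/32$ edges, that is $(t,L)$-sparse for $L=Nt^2/(200s^2)$.
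\end{Lem}

\begin{proof}
Include each edge independently with probability $p=s/(4N)$. For $1\le j\le L$, the probability that some $j$ sites span at least $tj/4$ edges is at most
\[
\binom Nj\binom{\binom j2}{tj/4}p^{tj/4}
\le\Big[\frac{eN}{j}\Big(\frac{ejs}{2tN}\Big)^{t/4}\Big]^j
\le\Big[\frac{e^3js^2}{4t^2N}\Big]^j<39^{-j}.
\]
Here we used $ejs/(2tN)<1$ and $t/4\ge2$. Sparsity therefore fails with probability less than $1/38$.

Delete all the edges at sites whose degree exceeds $s$. Given that an edge is present, Markov's inequality shows that each of its ends has $s$ or more other neighbors with probability at most $1/4$. The expected number of surviving edges is thus at least $\frac p2\binom N2\ge7sN/128$. This number never exceeds $sN/2$, so it is at least $sN/32$ with probability at least $3/64>1/38$. Deleting edges preserves sparsity, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
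Let $q$ be the least power of two with $q\ge\max\{2^{16},2/\delta\}$. Then $q\le\delta^{-16}$. Let $t$ be the largest multiple of eight such that
\begin{equation}\label{eq:t}
t\le8k\qquad\text{and}\qquad9t\log q\le\min\{d,\log(r/k)\}.
\end{equation}
The hypothesis ensures that $t\ge8$. By \eqref{eq:t} and maximality, $k\theta/(18\log q)\le t\le8k\theta$. Put
\[
s=tq^5,\quad N=800kq^{10},\quad L=4k,\quad\eta=q^{-2}.
\]
Take $B$ from Lemma~\ref{lem:base}. By \eqref{eq:code}, we can choose $|C|\le(eq^6)^t\le q^{7t}$. We also have $s+2\le q^t$ and $N\le kq^{11}$. In particular, $N|C|\le kq^{9t}\le r$, so the graphs $X_b$ are defined.

\emph{Equivalence and overlap.} Since $|E|/N\ge s/32$, we have $2\eta|E|/N\ge tq^3/16\ge t$. In the second condition of \eqref{eq:cond}, the left side is at most $(14+2+1)\,t\ln q$ and the right side is at least $tq/64$. This condition holds because $q\ge2^{16}$. Lemmas~\ref{lem:equiv} and~\ref{lem:far} give $X_0\sim_kX_b$ with overlap at most $2/q\le\delta$.

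\emph{Edges and degrees.} From $m|C|\ge r/(2N)$ and \eqref{eq:edges}, we obtain
\[
M\ge\frac{s\,r^2}{128\,qN}=\frac{t\,r^2}{102400\,q^6k}\ge q^{-8}\theta r^2\ge\delta^{128}\theta r^2.
\]
Every degree is at most $sm|C|\le sr/N\le\theta r$.

\emph{VC dimension.} A nonempty shattered set $Z$ is contained in the neighborhood of one node, say at the site $u$. Every node with a neighbor in $Z$ then lies at one of the at most $s^2$ sites reached from $u$ by a walk of length two. Twins have the same neighbors, so
\[
2^{|Z|}\le s^2|C|+1\le q^{9t}\le2^d.\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem~\ref{th:cut}}

\begin{proof}
For the upper bound, put $A=A_G$ and $\beta=r/\sqrt{k-1}$. The squares of the eigenvalues of $A$ sum to at most $r^2$. Hence at most $k-2$ eigenvalues, counted with multiplicity, exceed $\beta$ in absolute value. Let $R$ be the orthogonal projection onto the sum of their eigenspaces. It is a polynomial in $A$. Choose a set $Y$ of at most $k-2$ nodes whose columns in $R$ span its range.

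Spoiler keeps one pair on $(v,u)$ and pebbles $Y$. Duplicator can then play forever against the two remaining pairs. Thus 1--WL does not distinguish the two graphs when each pebbled node is given its own mark. Consequently, they have equitable partitions with the same class sizes, labels, marks, and numbers of neighbors between classes. Identify the node sets by any bijection that respects these classes, and let $A'$ be the resulting adjacency matrix of $H$. The bijection is admissible, because $v$ forms a class by itself.

The space $U$ of vectors that are constant on each class is invariant under $A$ and $A'$, and the two matrices agree on it. It contains the unit vectors of the nodes in $Y$, and therefore the range of $R$. The operator norm of $A$ on $U^\perp$ is thus at most $\beta$. The matrices $A$ and $A'$ have the same spectrum, since 2--WL determines the number of closed walks of each length. Their restrictions to $U^\perp$ then have the same spectrum as well. It follows that $A-A'$ has operator norm at most $2\beta$, and so $\|A-A'\|_\square\le2\beta/r$.

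For the lower bound, take the graphs from the proof of Theorem~\ref{th:lower} with $\delta=1/2$ and $d=1152$. Then $q=2^{16}$ and $t=8$, so $s|C|$ is bounded by an absolute constant. Also, $M\ge2^{-128}r^2/k$. Let $A=A_{X_0}$ and $A'=A_{X_b}^\pi$ for an arbitrary bijection $\pi$.

Let $f$ be a vector of uniformly random signs that are equal on twins of $X_0$ and independent otherwise. Put $g=Af/(sm|C|)$. Its entries lie in $[-1,1]$, and $\Ex[gf^{\top}]=A/(s|C|)$. Since the overlap is at most $1/2$,
\[
\Ex\big[g^{\top}(A-A')f\big]=\frac{\langle A,A-A'\rangle}{s|C|}\ge\frac{M}{s|C|}.
\]
Splitting $f$ and $g$ into their positive and negative parts shows that $|g^{\top}Wf|\le4r^2\|W\|_\square$ for every matrix $W$. Therefore $\|A-A'\|_\square\ge2^{-130}/(s|C|k)$.
\end{proof}

\subsection*{Proof of Theorems~\ref{th:main} and~\ref{th:maincut}}

We first prove approximation in probability for invariant targets. This is the counterpart for order $k$ of the theorem in \cite{source}, and the argument is standard.

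\begin{Lem}\label{lem:invariant}
There is a continuous map $h$ from $\D_{r,d}$ to a Euclidean space whose fibers are the classes of $\sim_k^T$. Moreover, let $\sigma$ be measurable and constant on these classes. For every $P$ and all $\varepsilon,\lambda>0$, some neural GNN $\varphi$ of order $k$, with $T$ layers, satisfies $P(|\sigma-\varphi|\le\varepsilon)\ge1-\lambda$.
\end{Lem}

\begin{proof}
A multiset of $r$ vectors is determined by the sums of all monomials of degree at most $r$ in their coordinates. Indeed, by Newton's identities these sums determine all its one-dimensional projections. Use these sums for AGGREGATE and use concatenation for COMBINE. The components are continuous and injective, so $h(G,v)=\bh^T_{(v,\dots,v)}$ has the required fibers.

By Lusin's theorem, $\sigma$ is continuous on a compact set $K$ with $P(K)\ge1-\lambda$. Write $\sigma=\rho\circ h$ on $K$. The map $h:K\to h(K)$ is a quotient map, so $\rho$ is continuous. Extend $\rho$ continuously by Tietze's theorem and use it as READOUT.

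This GNN equals $\sigma$ on $K$ and is built from finitely many continuous functions and sums. ReLU networks with one hidden layer approximate each of these functions uniformly on a compact neighborhood of the inputs that it receives from $K$. By uniform continuity, sufficiently accurate replacements change the output on $K$ by at most $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:main} and~\ref{th:maincut}]
For an edit-stable target, put $T=k$ and $\omega=64\,\theta$. For a cut-stable target, put $T=2r^k$ and $\omega=2/\sqrt{k-1}$. By Theorems~\ref{th:upper} and~\ref{th:cut}, $\tau$ varies by at most $\omega$ on each class of $\sim_k^T$ in $\D_{r,d}$.

All members of a class have the same multiset of labels. Each member of the class of an input $z$ is therefore of the form $\psi(z)$, where $\psi$ is one of finitely many continuous maps that permute the labels and replace the edge set and the distinguished node. Let $\sigma(z)$ be the average of the largest and the smallest value of $\tau$ on the class of $z$. The sets $\{z:h(\psi(z))=h(z)\}$ are closed, so $\sigma$ is measurable. It is constant on classes and satisfies $|\tau-\sigma|\le\omega/2$. Applying Lemma~\ref{lem:invariant} to $\sigma$ proves both upper bounds.

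For the lower bounds, take $(G,v)\sim_k(H,u)$ from Theorem~\ref{th:lower} with $\delta=1/2$, from Theorem~\ref{th:dense}, or from Theorem~\ref{th:cut}. Let $\Delta$ be $\Delta_1$ in the first two cases and $\Delta_\square$ in the third. In the first case, \eqref{eq:overlap} gives $\Delta(G,H)\ge2^{-127}\theta$. The target $\tau(X,w)=\Delta(X,G)$ is stable by the triangle inequality. Let $P$ give mass $1/2$ to each of $(G,v)$ and $(H,u)$. A GNN of order $k$ has the same output on both inputs, so its error is at least $\Delta(G,H)/2$ on one of them.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor:order}}

\begin{proof}
Put $D=\min\{d,\log r\}$, and choose $\varepsilon_0<2^{-128}$ sufficiently small. Since $r\ge\varepsilon_0^{-2}$, every $k\le34D/\varepsilon$ satisfies $k\le34\sqrt r\log r\le r^{2/3}$. For these orders, $\log(r/k)\ge\frac13\log r\ge1152$, and hence
\[
\min\{1,\ D/(3k)\}\le\theta\le D/k.
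\]
By point 1 of Theorem~\ref{th:main}, order $\lceil33D/\varepsilon\rceil$ reaches accuracy $\varepsilon$. By point 2, no order below $2^{-128}D/(3\varepsilon)$ does.
\end{proof}

\end{document}
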